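\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{Generic identification of the complier causal hazard ratio\\ with defiers under dependent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complier causal hazard ratio (CCHR) is usually identified by assuming that there are no defiers. We ask whether this is still needed once the dependence between the duration and the censoring time is modeled, as in Crommen, Beyhum and Van Keilegom (2025). We keep their model for the compliers and add an unknown positive share of defiers. The two duration distributions of the defiers are unspecified, while their censoring follows a parametric margin and a parametric copula other than independence. For the usual analytic families, we prove three results, each outside an exceptional set of duration distributions that an arbitrarily small random perturbation avoids almost surely. First, if the copula of the defiers is known to be Gaussian, Gumbel, Joe or survival Clayton, then the stratum shares and the distribution of the censored outcome among compliers are identified, just as under monotonicity. Here the exceptional set only restricts the defiers. Second, for a larger class containing the Frank copula, the CCHR is identified, with an exceptional set that also involves the complier baseline hazard. Third, for four copula families and a CCHR different from one, a two-step estimator based on one covariate cell and a compact parameter set is $\sqrt n$-consistent and asymptotically normal. The exceptional set cannot be removed, and identification fails when censoring is independent and has the same law in all strata.
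\end{abstract}

\section{Introduction}

A binary instrument $W$ can move individuals into a binary treatment $Z$, but it can also move them out of it. The first group are the compliers and the second are the defiers. A comparison of the two instrument groups reveals the outcome distribution of the compliers \emph{minus} that of the defiers, each weighted by its share. The monotonicity assumption of \citet{IA94} sets the second term to zero. It underlies the weights of \citet{Abadie03}, and through them the estimators of the complier causal hazard ratio (CCHR) of \citet{Kianian21} for independent censoring and of \citet{CBV25} for dependent censoring.

In the latter paper, the duration $T$ of a complier follows a proportional hazards model, the censoring time $C$ follows a parametric model, and a parametric copula joins the two. Monotonicity is used against confounding and the copula against dependent censoring. However, a model for dependent censoring turns every censored observation into a second, indirect measurement of the duration. We ask whether this measurement can separate the compliers from the defiers, so that monotonicity can be dropped.

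The job training study analyzed by \citet{CBV25} has both features that make the question relevant. In their sample, $13\%$ of the control group obtained the training and about $30\%$ of the treatment group did not, so the take-up rates allow any share of defiers between $0$ and $13\%$. Moreover, they estimate a Kendall's tau of about $0.8$ between $T$ and $C$.

\subsection{Related literature}

The bias caused by defiers is described by \citet{AIR96}, and \citet{Zhu21} shows that a small share of them can already hide the sign of the complier effect. \citet{Goff24} characterizes the assumptions on the strata that give identification when outcomes are unrestricted. With all four strata present, \citet{HLM17}, \citet{Noack21} and \citet{Picchetti26} derive bounds. Point identification has been obtained for a subgroup of the compliers \citep{dC17}, under the assumption that compliers and defiers never share an outcome value \citep{DHM23}, and for a combination of complier and defier effects when two instruments are available \citep{Caro26}. We use one binary instrument, target all compliers and let the supports of the two strata coincide. The idea that a second outcome carries information on latent strata appears in \citet{MP13} and, for mixtures, in \citet{HZ03} and \citet{AMR09}. There the outcomes are observed jointly, whereas $T$ and $C$ never are.

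Dependent censoring is not identified without restrictions \citep{Tsiatis75}. \citet{CVK23} identify a copula parameter from parametric margins, and \citet{DVK24} allow a Cox model for $T$. Other work drops the model for $C$ \citep{LW22}, or uses excluded covariates to identify an Archimedean generator \citep{Tedesco26} or ratios of covariate effects \citep{SLW26}. These results start from the distribution of the censored outcome in the population of interest. With defiers, that distribution is itself unknown. The closest result is therefore Theorem 1 of \citet{CBV25}, which is combined there with monotonicity. We know of no earlier result that point identifies the CCHR when the duration distributions of the defiers are unspecified.

\subsection{Approach}

We assume that the defiers, like the compliers, are censored according to a parametric margin and a parametric copula, with their own unknown parameters. No model is imposed on their durations or on their treatment effect. At each time, the instrument then reveals four numbers: a survival contrast and a censoring contrast for each treatment arm. Apart from a finite-dimensional parameter, they depend on three unknown numbers, namely the values of one complier and two defier distribution functions. The data thus lie on a hypersurface in $\RR^4$, which is swept out by translating three curves along each other. Dependent censoring bends the curves of the defiers, and we show that the three curves can then be recovered from the hypersurface up to translation.

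Suppose that defiers exist, that their censoring is dependent, and that the families satisfy the regularity conditions of Section \ref{sec:ident}. Outside a negligible set of duration distributions, we obtain the following.
\begin{enumerate}[label=(\roman*)]
\item If the copula of the defiers is known to be Gaussian, Gumbel, Joe or survival Clayton, then the shares and the distribution of the censored outcome among compliers are identified (Theorem \ref{thm:law}). This holds for every complier baseline hazard.
\item For all copula families considered by \citet{CBV25}, including Frank, the CCHR is identified, and so are the shares if the CCHR is not one (Theorem \ref{thm:cchr}). The family need not be known and the first stage may be zero. Here the negligible set also involves the complier baseline hazard.
\item For given Frank, Joe, survival Clayton or $270^\circ$-rotated Clayton families and a CCHR different from one, all parameters are identified. Within a covariate cell, and under a compactness condition, the finite-dimensional ones are estimated at rate $\sqrt n$ without kernel smoothing (Theorem \ref{thm:an}).
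\end{enumerate}
Proposition \ref{prop:limits} shows that neither the negligible set nor the dependence assumption can simply be deleted. The results trade monotonicity for a parametric censoring model on a second stratum, and they rely on that model being correct. They concern populations that do contain defiers. We do not settle whether a population without defiers can be imitated by an exceptional one with defiers and another CCHR. Finite-sample performance is not studied.

\subsection{Outline}

Section \ref{sec:model} describes the model and Section \ref{sec:ident} contains the identification results. The estimator is defined in Section \ref{sec:est} and its limit distribution is given in Section \ref{sec:asym}. All proofs are in the Appendix.

\section{The model}\label{sec:model}

We observe $(Y,\Delta_1,\Delta_2,Z,W)$, where $Y=\min\{T,C,A\}$, the variable $A$ is an administrative censoring time, and $\Delta_1$ and $\Delta_2$ indicate the events $Y=T$ and $Y=C$. If there are covariates, everything is conditional on one covariate value, which is either an atom or a point of the support at which the conditional distributions are continuous. In the model of \citet{CBV25} the CCHR does not depend on the covariates, so one such value suffices to identify it.

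\subsection{Potential outcomes}

Let $Z_w$ be the treatment taken when $W=w$, and let $(T_z,C_z)$ be the positive duration and censoring time under treatment $z$. The stratum $G$ equals $co$, $df$, $at$ or $nt$ when $(Z_0,Z_1)$ equals $(0,1)$, $(1,0)$, $(1,1)$ or $(0,0)$, and $p_g=\PP(G=g)$. We assume:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $(T_0,T_1,C_0,C_1,Z_0,Z_1)$ is independent of $W$, each pair $(T_z,C_z)$ has a density, $0<\PP(W=1)<1$ and $p_{co}>0$.
\item\label{A2} $A$ is independent of all these variables jointly. Follow-up ends at a time $\tau<\infty$, in the sense that $A\le\tau$ and $\PP(A=\tau)>0$.
\end{enumerate}
We assume neither $p_{df}=0$ nor $p_{co}>p_{df}$. Nothing further is required of the always takers and never takers.

\subsection{Model specification}

Let $F_{g,z}$ be the distribution function of $T_z$ given $G=g$.
\begin{enumerate}[label=(A\arabic*),start=3]
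\item\label{A3} For $g\in\{co,df\}$ and $z\in\{0,1\}$, we have $0<F_{g,z}<1$ on $(0,\tau]$ and
\[
\PP(T_z\le t,\,C_z\le c\mid G=g)=\mathcal C_{\xi_g}\big(F_{g,z}(t),F_C(c\mid z;\eta_g)\big).
\]
For each stratum, the copula family $\{\mathcal C_\xi:\xi\in\Xi\}$ and the censoring family $\{F_C(\cdot\mid\cdot\,;\eta):\eta\in\mathcal H\}$ belong to given, at most countable, lists of parametric families.
\item\label{A4} $1-F_{co,1}=(1-F_{co,0})^{\exp(\alpha)}$ for some $\alpha\in\RR$.
\end{enumerate}
The CCHR is $\exp(\alpha)$. A \emph{specification} consists of a choice of families together with
\[
\theta=(p_{co},p_{df},\alpha,\eta_{co},\eta_{df},\xi_{co},\xi_{df})\quad\text{and}\quad \bu(\cdot)=(F_{co,0},F_{df,0},F_{df,1}),
\]
subject to $p_{co}>0$, $p_{df}\ge0$, \ref{A3} and \ref{A4}. The last assumption is made on the true specification only, and not on its competitors.
\begin{enumerate}[label=(A\arabic*),start=5]
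\item\label{A5} $p_{df}>0$, and $\mathcal C_{\xi_{df}}$ is not the independence copula.
\end{enumerate}
We write $f_C$ and $c_\xi$ for the densities of $F_C$ and $\mathcal C_\xi$, and we put $\zeta_{1,\xi}=\partial_u\mathcal C_\xi$, $\zeta_{2,\xi}=\partial_v\mathcal C_\xi$ and
\[
\rho_\xi(u,v)=\frac{c_\xi(u,v)}{1-\zeta_{1,\xi}(u,v)}.
\]
If $(U,V)$ has distribution $\mathcal C_\xi$, then $\rho_\xi(u,\cdot)$ is the hazard rate of $V$ given $U=u$. When $(U,V)$ follows a Clayton copula with $\xi>0$, the copulas of $(1-U,V)$, $(1-U,1-V)$ and $(U,1-V)$ are called Clayton(90), Clayton(180) and Clayton(270). The second is the survival Clayton copula.

\section{Identification}\label{sec:ident}

\subsection{Identifying contrasts between compliers and defiers}

Let $Y^*=\min\{T,C\}$. By \ref{A2}, the data identify the distribution of $Y^*$ and its cause on $[0,\tau]$ in each cell of $(W,Z)$. Hence they identify
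\begin{align*}
a_z(t)&=\PP(Y^*>t,Z=z\mid W=z)-\PP(Y^*>t,Z=z\mid W=1-z),\\
B_z(t)&=\PP(Y^*\le t,C<T,Z=z\mid W=z)-\PP(Y^*\le t,C<T,Z=z\mid W=1-z).
\end{align*}
As in \citet{IR97}, the always takers and never takers cancel from these differences. To describe what remains, fix $t$. For $g\in\{co,df\}$, with $v=F_C(t\mid z;\eta_g)$ and $f=f_C(t\mid z;\eta_g)$, define the plane curve
\begin{equation}\label{eq:gamma}
\gamma_{g,z}(u)=p_g\Big(1-u-v+\mathcal C_{\xi_g}(u,v),\ f\,\{1-\zeta_{2,\xi_g}(u,v)\}\Big),\qquad u\in(0,1).
\end{equation}
For $(g,z)=(co,1)$, we replace $u$ on the right-hand side by $1-(1-u)^{\exp(\alpha)}$. For $\bu=(u,w_0,w_1)\in(0,1)^3$, let
\[
\Psi_t(\theta,\bu)=\big(\gamma_{co,0}(u)-\gamma_{df,0}(w_0),\ \gamma_{co,1}(u)-\gamma_{df,1}(w_1)\big)\in\RR^4 .
\]
Up to the factor $p_g$, the coordinates in \eqref{eq:gamma} are the survival probability of $Y^*$ and the sub-density of censoring in stratum $g$. Therefore
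\begin{equation}\label{eq:main}
d(t):=\big(a_0(t),B_0'(t),a_1(t),B_1'(t)\big)=\Psi_t\big(\theta,\bu(t)\big),\qquad 0<t\le\tau .
\end{equation}
Two specifications are \emph{equivalent} if they give the same function $d$. This is the case whenever they generate the same distribution of the data.

\subsection{Identifying the model parameters}

The following conditions are imposed on every family in the lists. Analytic always means real analytic.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\mathcal H$ is an open Euclidean set, $F_C(t\mid z;\eta)$ is analytic in $(t,\eta)\in(0,\infty)\times\mathcal H$, and $f_C>0$.
\item\label{C2} $\Xi$ is an open Euclidean set, $\mathcal C_\xi(u,v)$ is analytic on $(0,1)^2\times\Xi$, and $c_\xi>0$. For each $\xi$, the function $\partial_u\partial_v\log c_\xi$ does not change sign.
\end{enumerate}
The next conditions are only used where they are mentioned.
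\begin{enumerate}[label=(C\arabic*),start=3]
\item\label{C3} For every copula allowed for the defiers, other than independence, and every $v\in(0,1)$, we have as $u\to1$ that $\zeta_{2,\xi}(u,v)\to1$ and that $\rho_\xi(u,v)$ tends to $0$ or to $\infty$.
\item\label{C4} Each stratum has a single copula family, with $\Xi\subset\RR$. The function $\mathcal C_\xi(u,v)$ extends analytically to a neighborhood of $(0,1)\times\{0\}\times\Xi$, and $c_\xi(u,0)>0$. Neither $\partial_\xi\log c_\xi(u,0)$ nor, for $\tilde\xi\ne\xi$, the ratio $c_\xi(u,0)/c_{\tilde\xi}(u,0)$ is constant in $u$.
\item\label{C5} Each stratum has a single censoring family. As $t\to0$, we have $\partial_\eta F_C(t\mid z;\eta)\to0$. Moreover, $f_C(t\mid z;\tilde\eta)/f_C(t\mid z;\eta)\to1$ for both $z$ only if $\tilde\eta=\eta$, and $\dot\eta^\top\partial_\eta\log f_C(t\mid z;\eta)\to0$ for both $z$ only if the vector $\dot\eta$ is zero.
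\end{enumerate}
The ratio condition in \ref{C5} is that of \citet{CVK23} and \citet{CBV25}, and the last part is its infinitesimal version.

\begin{lemma}\label{lem:families}
Conditions \ref{C1} and \ref{C5} hold for the Weibull, log-logistic and log-normal models $\log C_z=\eta_0+\eta_1z+\nu\epsilon$, with $\eta=(\eta_0,\eta_1,\nu)$. Further, with $\xi>1$ for Gumbel and Joe:
\begin{enumerate}[label=(\arabic*)]
\item \ref{C2} holds for the Frank, Gaussian, Gumbel, Joe and Clayton families and the three rotations of the latter;
\item \ref{C3} holds for the Gaussian, Gumbel, Joe and Clayton(180) families;
\item \ref{C4} holds for the Frank, Joe, Clayton(180) and Clayton(270) families.
\end{enumerate}
\end{lemma}

We call a set of $k$-tuples $\mathbf F$ of distribution functions \emph{negligible} if it is covered by countably many sets of the form
\[
\big\{\mathbf F:\ (\mathbf F(t_1),\dots,\mathbf F(t_m))\in E\big\},\qquad 0<t_1<\dots<t_m<\tau,\quad E\subset\RR^{km}\text{ Lebesgue null}.
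\]
Such a set has probability zero under every prior whose finite-dimensional distributions have densities. For example, start from any tuple and add $\varepsilon\sum_{j\ge1}V_jt^j/j!$ to each cumulative hazard, where $\varepsilon>0$ is arbitrary and each component has its own independent uniform variables $V_j$ on $(0,1)$. Since the matrix $(t_i^j)_{i,j\le m}$ is invertible, the result avoids a given negligible set almost surely.

\begin{theorem}\label{thm:law}
Suppose that Assumptions \ref{A1}--\ref{A5} and Conditions \ref{C1}--\ref{C3} hold. Fix the true families, $\theta$ and $F_{co,0}$. For all $(F_{df,0},F_{df,1})$ outside a negligible set, every equivalent specification has the true shares $p_{co}$ and $p_{df}$. It also gives the true distribution on $[0,\tau]$ of $\min\{T_z,C_z\}$ and its cause, for $z=0,1$, among compliers and among defiers.
\end{theorem}

The complier distribution in this theorem is exactly what monotonicity is used to obtain. Any identification argument that starts from it remains valid. For instance, suppose that the complier model satisfies $\zeta_{1,\xi}(F_{co,z}(t),F_C(t\mid z;\eta))\to0$ as $t\to0$, which is part of the conditions of \citet{CBV25}. Then $\PP(T_z\le t,T_z<C_z\mid G=co)\sim F_{co,z}(t)$, so that
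\[
\exp(\alpha)=\lim_{t\to0}\frac{\PP(T_1\le t,\,T_1<C_1\mid G=co)}{\PP(T_0\le t,\,T_0<C_0\mid G=co)}
\]
is identified. The Frank copula does not satisfy \ref{C3}. The next theorem covers it, and needs no condition on the limit of $\zeta_{1,\xi}$, at the price of involving $F_{co,0}$ in the negligible set.

\begin{theorem}\label{thm:cchr}
Suppose that Assumptions \ref{A1}--\ref{A5} and Conditions \ref{C1}--\ref{C2} hold. Fix the true families and $\theta$. For all $\bu(\cdot)$ outside a negligible set, every equivalent specification $(\tilde\theta,\tilde\bu(\cdot))$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item $\tilde\alpha=\alpha$ and $\tilde p_{df}>0$. If $\alpha\ne0$, then also $\tilde p_{co}=p_{co}$ and $\tilde p_{df}=p_{df}$.
\item If $\alpha\ne0$ and Conditions \ref{C4}--\ref{C5} hold, then $\tilde\theta=\theta$ and $\tilde\bu(\cdot)=\bu(\cdot)$ on $[0,\tau]$.
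\end{enumerate}
\end{theorem}

In both theorems only the true specification has to avoid the negligible set. In particular, no specification without defiers fits the data. The following proposition marks the limits of these results.

\begin{proposition}\label{prop:limits}
\begin{enumerate}[label=(\roman*)]
\item There are two populations that satisfy \ref{A1}--\ref{A5} and \ref{C1}--\ref{C3}, generate the same distribution of the data, and have values of $\alpha$ of opposite sign.
\item Assume \ref{A1}--\ref{A4} and $p_{df},p_{at}>0$. Let $C_z$ be independent of $(T_z,G)$ for $z=0,1$. Suppose that in each stratum $T_1$ has a continuous positive density on $[0,\tau]$ and exceeds $\tau$ with positive probability. Then every value in a neighborhood of $\alpha$ is compatible with the distribution of the data.
\end{enumerate}
\end{proposition}

The proof of (ii) also applies when $C_z=\infty$. Thus the CCHR can be identified from dependently censored durations in a population where complete follow-up of $T$ until $\tau$ would not identify it.

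\section{Estimation}\label{sec:est}

Consider $n$ independent observations from one covariate cell, and suppose that \ref{C4} and \ref{C5} hold. Stars denote true values and $r=\dim\theta$. Let $D(t)=\int_0^td(s)\,ds$, and write the first stage as $\delta=p^*_{co}-p^*_{df}=\ell^\top\theta^*$, where $\ell=(1,-1,0,\dots,0)^\top$. We estimate $\delta$ by the difference $\hat\delta$ of the two take-up rates. We estimate $a_z$ and $B_z$, and hence $D$, from the cell frequencies and the Aalen--Johansen estimators in the four cells of $(W,Z)$. Call the result $\hat D$. Each cell contains compliers or defiers, and so has a positive probability of being at risk at $\tau$. By standard results \citep[Section IV.4]{ABGK93},
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat\delta-\delta,\ \hat D-D)\rightsquigarrow(\mathbb G_0,\mathbb G)
\end{equation}
for the supremum norm on $[0,\tau]$, with a centered Gaussian limit.

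\subsection{A preliminary estimator}

We need a compactness condition.
\begin{enumerate}[label=(C\arabic*),start=6]
\item\label{C6} $(\theta^*,\bu^*(\cdot))$ belongs to a known set $\Theta\times\mathcal U$ of specifications, where $\Theta$ is compact and $\mathcal U$ is compact for the norm $\int_0^\tau|\bu'(t)|\,dt$.
\end{enumerate}
By Helly's theorem, $\mathcal U$ may consist of all triples whose hazard rates on $[0,\tau]$ lie in $[1/K,K]$ and have total variation at most $K$. Let $(\check\theta,\check\bu(\cdot))$ minimize
\[
|\ell^\top\theta-\hat\delta|+\sup_{t\le\tau}\Big|\int_0^t\Psi_s(\theta,\bu(s))\,ds-\hat D(t)\Big|
\]
over $\Theta\times\mathcal U$.

\subsection{Estimating the parameters of interest}

The second step is a one-step correction \citep[see][]{BKRW93}. It removes the first-order effect of the error in $\check\bu$ by keeping only the part of the residual that is normal to the hypersurface. Define $N_t(\theta,\bu)\in\RR^4$ by $N_t^\top x=\det(\partial_\bu\Psi_t,x)$ for all $x\in\RR^4$. Fix $\varepsilon\in(0,\tau)$ and a smooth function $\chi$ that is zero on $[0,\varepsilon]$ and positive on $(\varepsilon,\infty)$. Put
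\[
U_t=(\partial_\theta\Psi_t)^\top N_t,\qquad M_t=\chi(|N_t|^2)\,U_tN_t^\top,\qquad \Gamma=\ell\ell^\top+\int_\varepsilon^\tau\chi(|N_t|^2)\,U_tU_t^\top\,dt .
\]
A check or a star on these quantities, or on $\Psi_t$, means evaluation at $(\check\theta,\check\bu(t))$ or at $(\theta^*,\bu^*(t))$. The estimator is
\[
\hat\theta=\check\theta+\check\Gamma^{-1}\Big[\ell\,(\hat\delta-\ell^\top\check\theta)+\int_{(\varepsilon,\tau]}\check M_t\,\big\{d\hat D(t)-\check\Psi_t\,dt\big\}\Big],
\]
with $\hat\theta=\check\theta$ if $\check\Gamma$ is singular. The trimming constant $\varepsilon$ does not depend on $n$.

\section{Asymptotic properties}\label{sec:asym}

The proof of Theorem \ref{thm:cchr} lets $t$ tend to zero, which could suggest a slow rate of convergence. The next theorem shows that the rate is parametric. The nonsingularity of $\Gamma^*$ is part of its conclusion.

\begin{theorem}\label{thm:an}
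Suppose that Assumptions \ref{A1}--\ref{A5} and Conditions \ref{C1}, \ref{C2} and \ref{C4}--\ref{C6} hold, and fix $\theta^*$ with $\alpha^*\ne0$. For every $\bu^*(\cdot)$ outside a negligible set, there is an $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, the matrix $\Gamma^*$ is positive definite and
\[
\sqrt n\,(\hat\theta-\theta^*)\xrightarrow{\ d\ }\mathcal N\big(0,(\Gamma^*)^{-1}\Omega\,(\Gamma^*)^{-1}\big).
\]
Here $\Omega$ is the covariance matrix of $\ell\,\mathbb G_0+\int_{(\varepsilon,\tau]}M_t^*\,d\mathbb G(t)$, where the integral is defined by integration by parts.
\end{theorem}

This is a pointwise result. We claim neither efficiency nor uniformity near $p_{df}=0$, near $\alpha=0$ or near independence.

\appendix

\section{Proof of Lemma \ref{lem:families}}

Condition \ref{C1} is clear. Put $m=\eta_0+\eta_1z$ and $s=(\log t-m)/\nu$. The gradient of $F_C$ in $(m,\nu)$ is $-\nu^{-1}f_\epsilon(s)(1,s)$, which tends to zero. In the log-normal case, $\log f_C$ is a quadratic polynomial in $\log t$ with leading coefficients $-1/(2\nu^2)$ and $m/\nu^2-1$. In the other two cases,
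\[
\log f_C=(1/\nu-1)\log t-m/\nu-\log\nu+o(1),
\]
and the gradient of the remainder also tends to zero. In each case the two coefficients are an injective function of $(m,\nu)$ with nonsingular Jacobian. Using both values of $z$ gives \ref{C5}.

(1) Analyticity and positivity are clear from the formulas, the singularity of the Frank family at $\xi=0$ being removable. For the Gaussian copula, $\partial_u\partial_v\log c_\xi$ has the sign of $\xi$. The Clayton, Gumbel, Joe and positive Frank copulas have the form $\psi(\phi(u)+\phi(v))$ with $\psi=\phi^{-1}$ a Laplace transform \citep{Joe97}. Then $\psi''$ is log-convex, and
\[
\partial_u\partial_v\log c_\xi=(\log\psi'')''(\phi(u)+\phi(v))\,\phi'(u)\phi'(v)\ge0 .
\]
Reflecting one coordinate reverses the sign everywhere. This covers the rotations and the negative Frank copulas.

(2) The limit $\zeta_{2,\xi}\to1$ is immediate in all four cases. For the Gaussian copula, $\rho_\xi(u,v)$ is a positive function of $v$ times the standard normal hazard rate at $(q_v-\xi q_u)/\sqrt{1-\xi^2}$, where $q$ is the normal quantile function. It tends to $0$ if $\xi>0$ and to $\infty$ if $\xi<0$. For fixed $v$, both $c_\xi$ and $\zeta_{1,\xi}$ are $O((1-u)^{\xi-1})$ for Gumbel and Joe, and $O((1-u)^{\xi})$ for Clayton(180). Hence $\rho_\xi\to0$.

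(3) The formulas are analytic across $v=0$. For the four families, $c_\xi(u,0)$ is a positive multiple of $e^{-\xi u}$, $(1-u)^{\xi-1}$, $(1-u)^{\xi}$ and $u^\xi$ respectively. \qed

\section{Proofs of the identification results}

\subsection{The curves}

\begin{lemma}\label{lem:mono}
Under \ref{C2}, for every $v\in(0,1)$, the function $\rho_\xi(\cdot,v)$ is strictly monotone, unless $\mathcal C_\xi$ is the independence copula, in which case it is constant.
\end{lemma}

\begin{proof}
Since $\zeta_{1,\xi}\le1$ is strictly increasing in $v$, the function $\rho_\xi$ is positive and analytic. For almost every $u$,
\[
\frac1{\rho_\xi(u,v)}=\int_v^1\frac{c_\xi(u,v')}{c_\xi(u,v)}\,dv' .
\]
By \ref{C2}, the integrand is monotone in $u$, in the same direction for all $v'>v$. So $\rho_\xi(\cdot,v)$ is monotone, and being analytic it is strictly monotone or constant. If it is constant, the integrand does not depend on $u$. Then $\partial_u\partial_v\log c_\xi$ vanishes on $(0,1)\times(v,1)$, and hence everywhere. Thus $c_\xi$ factorizes, which means independence.
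\end{proof}

Fix $t$. Differentiating \eqref{eq:gamma} shows that $\gamma_{g,z}'(u)$ is a negative multiple of $p_g\,(1,\sigma_{g,z}(u))$, where the slope is $\sigma_{g,z}(u)=f\rho_{\xi_g}(u,v)$, with the usual replacement of $u$ for $(co,1)$. By Lemma \ref{lem:mono}, each slope is constant or strictly monotone. Under \ref{A5}, the true $\sigma_{df,0}$ and $\sigma_{df,1}$ are strictly monotone.

If $p_g>0$, the first coordinate of $\gamma_{g,z}$ decreases from $p_g(1-v)$ to $0$ with nonzero derivative. The curve is therefore the graph of an analytic function $\Phi_{g,z}$ on $I_{g,z}=(0,p_g(1-v))$, and $\Phi_{g,z}'>0$ is its slope. Let $h:I_{co,0}\to I_{co,1}$ send the first coordinate of $\gamma_{co,0}(u)$ to that of $\gamma_{co,1}(u)$. This function is analytic with $h'>0$. Write $H=\exp(\alpha)$. Every copula satisfies $0\le v-\mathcal C(u,v)\le v$, so
\begin{equation}\label{eq:hlim}
\sup_{x\in I_{co,0}}\big|h(x)-p_{co}(x/p_{co})^H\big|\to0\qquad\text{as }t\to0 .
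\end{equation}
We can also write
\begin{equation}\label{eq:L}
\log\Phi'_{g,z}(y)=\log f+L_g(y/p_g,v,\xi_g),
\end{equation}
where $L_g(s,v,\xi)=\log\rho_\xi(u,v)$ and $u$ solves $1-u-v+\mathcal C_\xi(u,v)=s$. Under \ref{C4}, the implicit function theorem shows that $L_g$ is analytic near each point $(s,0,\xi)$ with $0<s<1$, and that $L_g(s,0,\xi)=\log c_\xi(1-s,0)$. In the same way, for $0<x<p_{co}$, the value $h(x)$ is an analytic function of $(x,p_{co},\alpha,\xi_{co},v_0,v_1)$ near $v_0=v_1=0$, where $v_z=F_C(t\mid z;\eta_{co})$. At $v_0=v_1=0$ it equals $p_{co}(x/p_{co})^H$.

\subsection{From one common point to a common piece}

We treat two cases together. For Theorem \ref{thm:law}, the \emph{free coordinates} are $(w_0,w_1)$, and at time $t$ the coordinate $u$ is held at $F_{co,0}(t)$. For Theorem \ref{thm:cchr}, all three coordinates are free. Let $k\in\{2,3\}$ be their number and let $\mathbf F(t)\in(0,1)^k$ be their true value. Tildes refer to a second specification.

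We call $t$ a \emph{contact time} if every neighborhood of $(\mathbf F(t),\tilde\bu(t))$ contains the graph of a $C^1$ map $\varphi=(\tilde u,\tilde w_0,\tilde w_1)$, defined on a nonempty open box of free coordinates, such that
\begin{equation}\label{eq:contact}
\tilde\gamma_{co,z}(\tilde u)-\tilde\gamma_{df,z}(\tilde w_z)=\gamma_{co,z}(u)-\gamma_{df,z}(w_z),\qquad z=0,1,
\end{equation}
on that box. The next lemma is a dimension count of the kind used by \citet{Sontag02}.

\begin{lemma}\label{lem:contact}
Assume \ref{C1} and \ref{C2}, and fix all parts of the true specification except $\mathbf F$. For $\mathbf F$ outside a negligible set and for every equivalent specification, all but finitely many rational $t\in(0,\tau)$ are contact times.
\end{lemma}

\begin{proof}
We use the following facts on sets and maps that are definable in the o-minimal structure $\RR_{\mathrm{an}}$ \citep{DM96,vdD98}.
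\begin{enumerate}[label=(\alph*)]
\item The restriction of an analytic function to a compact box in its domain is definable, and definability is preserved by first-order constructions.
\item A definable subset of $\RR^j$ has empty interior if and only if its dimension is less than $j$. It is then Lebesgue null.
\item Dimensions add under products. The union of a definable family of sets of dimension at most $s$, indexed by a subset of $\RR^r$, has dimension at most $r+s$.
\item A definable family of nonempty sets has a definable selection, and a definable map on a nonempty open set is $C^1$ on some open box.
\end{enumerate}
Choose families for the second specification, and let $r=\dim\tilde\theta$. As $\tilde\Psi_t$ is linear in the shares, it is analytic for all real values of them. Choose a compact box $P$ of parameters, distinct rational times $t_0,\dots,t_r\in(0,\tau)$, and compact boxes $Q_j\subset(0,1)^k$ and $\tilde Q_j\subset(0,1)^3$. All boxes have rational vertices, so there are countably many choices. For $\tilde\theta\in P$, let $E_j(\tilde\theta)$ be the set of points of $Q_j$ whose image under $\Psi_{t_j}(\theta,\cdot)$ lies in $\tilde\Psi_{t_j}(\tilde\theta,\tilde Q_j)$. Let $P_0$ be the set of $\tilde\theta\in P$ for which every $E_j(\tilde\theta)$ has empty interior, and put
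\[
E=\bigcup_{\tilde\theta\in P_0}E_0(\tilde\theta)\times\dots\times E_r(\tilde\theta).
\]
By (a)--(c), $E$ is definable with dimension at most $r+(r+1)(k-1)<k(r+1)$, so it is null. We exclude every $\mathbf F$ such that $(\mathbf F(t_0),\dots,\mathbf F(t_r))\in E$ for one of the choices. This is a negligible set.

Now suppose that an equivalent specification has $r+1$ rational times $t_j$ that are not contact times. Choose $P\ni\tilde\theta$, and choose $Q_j\times\tilde Q_j\ni(\mathbf F(t_j),\tilde\bu(t_j))$ so small that it contains no graph as in the definition. By (d), $E_j(\tilde\theta)$ has empty interior. By \eqref{eq:main}, it contains $\mathbf F(t_j)$. Hence $\mathbf F$ has been excluded.
\end{proof}

\subsection{A common piece forces a translation}

\begin{lemma}\label{lem:rigid}
Assume \ref{A5}, \ref{C1} and \ref{C2}, and let a $C^1$ map $\varphi$ satisfy \eqref{eq:contact} on an open box. Then the second specification also satisfies \ref{A5}, and there are constants $(m_z,n_z)\in\RR^2$ such that, on the box,
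\begin{equation}\label{eq:transl}
\tilde\gamma_{co,z}(\tilde u)-\gamma_{co,z}(u)=\tilde\gamma_{df,z}(\tilde w_z)-\gamma_{df,z}(w_z)=(m_z,n_z),\qquad\tilde\sigma_{df,z}(\tilde w_z)=\sigma_{df,z}(w_z).
\end{equation}
Moreover, for $g=df$,
\begin{equation}\label{eq:Phi}
\tilde\Phi_{g,z}(y+m_z)=\Phi_{g,z}(y)+n_z
\end{equation}
on the whole nonempty interval where both sides are defined. If $u$ is free, then \eqref{eq:Phi} also holds for $g=co$, and
\begin{equation}\label{eq:h}
\tilde h(x+m_0)=h(x)+m_1
\end{equation}
wherever both sides are defined.
\end{lemma}

\begin{proof}
Suppose that $\partial\tilde u/\partial w_0\ne0$ on a smaller box, and consider \eqref{eq:contact} with $z=1$. Its derivative in $w_0$ is
\[
\tilde\gamma'_{co,1}(\tilde u)\,\frac{\partial\tilde u}{\partial w_0}=\tilde\gamma'_{df,1}(\tilde w_1)\,\frac{\partial\tilde w_1}{\partial w_0}.
\]
The left-hand side is nonzero, so these two tangent vectors are parallel. The derivative in $w_1$ expresses $\gamma'_{df,1}(w_1)$ as a linear combination of them. Therefore $\sigma_{df,1}(w_1)=\tilde\sigma_{co,1}(\tilde u)$. Varying $w_0$ shows that $\tilde\sigma_{co,1}$ is constant on an interval, and hence constant. Then $\sigma_{df,1}$ is constant on an interval, which contradicts \ref{A5}. Thus $\partial\tilde u/\partial w_0=0$. Exchanging the arms gives $\partial\tilde u/\partial w_1=0$, so $\tilde u$ depends on $u$ only.

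Differentiating \eqref{eq:contact} in $w_z$ now gives
\[
\tilde\gamma'_{df,z}(\tilde w_z)\,\frac{\partial\tilde w_z}{\partial w_z}=\gamma'_{df,z}(w_z)\ne0 .
\]
Hence $\tilde p_{df}>0$ and $\tilde\sigma_{df,z}(\tilde w_z)=\sigma_{df,z}(w_z)$. In particular, $\tilde\sigma_{df,z}$ is not constant, so its copula is not independence and it is strictly monotone. It follows that $\tilde w_z$ depends on $w_z$ only. The two differences in \eqref{eq:transl} are equal by \eqref{eq:contact}. The first depends only on $u$ and the second only on $w_z$, so they are constant.

As the free coordinates vary, \eqref{eq:transl} gives \eqref{eq:Phi} and \eqref{eq:h} on open intervals. Both sides are analytic, so the identities extend to the intersections of their domains.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}

Apply Lemma \ref{lem:contact} with $k=2$. Take a contact time and any map $\varphi$ as in its definition. By Lemma \ref{lem:rigid}, Condition \ref{C3} applies to the defier copulas of both specifications. The left endpoint of $I_{df,z}$ corresponds to $w_z\to1$. So, as $y\downarrow0$, we have $\Phi_{df,z}(y)\to0$, while $\Phi'_{df,z}(y)$ tends to $0$ or $\infty$. The same holds for $\tilde\Phi_{df,z}$.

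Suppose that $m_z>0$. Since \eqref{eq:Phi} holds on a nonempty interval, $m_z$ lies in $\tilde I_{df,z}$ and the identity holds for all small $y>0$. Then $\Phi'_{df,z}(y)\to\tilde\Phi'_{df,z}(m_z)\in(0,\infty)$, a contradiction. Exchanging the two specifications excludes $m_z<0$. So $m_z=0$, and letting $y\downarrow0$ in \eqref{eq:Phi} gives $n_z=0$.

The graph of $\varphi$ can be taken arbitrarily close to $(\mathbf F(t),\tilde\bu(t))$. Hence \eqref{eq:transl} and continuity give
\[
\tilde\gamma_{co,z}(\tilde F_{co,0}(t))=\gamma_{co,z}(F_{co,0}(t)),\qquad\tilde\gamma_{df,z}(\tilde F_{df,z}(t))=\gamma_{df,z}(F_{df,z}(t)).
\]
Contact times are dense, so this holds for all $t\in(0,\tau]$. Letting $t\to0$ in the first coordinates gives $\tilde p_g=p_g$. After division by $p_g$, the two coordinates are the survival function of $\min\{T_z,C_z\}$ and the sub-density of censoring in stratum $g$. Together they determine the stated distribution. \qed

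\subsection{Proof of Theorem \ref{thm:cchr}}

Apply Lemma \ref{lem:contact} with $k=3$. Lemma \ref{lem:rigid} gives $\tilde p_{df}>0$. For every small rational $t$, choose $\varphi$ with its graph within distance $t$ of $(\bu(t),\tilde\bu(t))$. As $t\to0$, the values of $u$ and $\tilde u$ on this graph tend to zero. By \eqref{eq:gamma} and \eqref{eq:transl}, it follows that $m_z\to\tilde p-p$ for $z=0,1$, where $p=p_{co}$ and $\tilde p=\tilde p_{co}$.

(i) Let $0<a<\min\{p,\tilde p\}$. For small $t$, both sides of \eqref{eq:h} are defined at $x=p-a$. Passing to the limit with \eqref{eq:hlim}, we obtain
\[
\tilde p\,\big\{(1-a/\tilde p)^{\tilde H}-1\big\}=p\,\big\{(1-a/p)^{H}-1\big\}.
\]
Comparing the coefficients of $a$ gives $\tilde H=H$. Comparing those of $a^2$ gives $H(H-1)/\tilde p=H(H-1)/p$, so $\tilde p=p$ if $\alpha\ne0$. In that case $\tilde p_{df}=p_{df}$ as well, because $a_z(0+)=p_{co}-p_{df}$.

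(ii) Now $m_z\to0$. Differentiate \eqref{eq:Phi}, use \eqref{eq:L} and let $t\to0$ along the rationals. For both strata, both arms and every $s\in(0,1)$,
\[
\frac{f_C(t\mid z;\tilde\eta_g)}{f_C(t\mid z;\eta_g)}\longrightarrow\frac{c_{\xi_g}(1-s,0)}{c_{\tilde\xi_g}(1-s,0)} .
\]
By continuity, the same limit holds along real $t$. It cannot depend on $s$, so \ref{C4} gives $\tilde\xi_g=\xi_g$. The limit is then one, and \ref{C5} gives $\tilde\eta_g=\eta_g$. Thus $\tilde\theta=\theta$.

At any contact time, the equality of slopes in \eqref{eq:transl} now gives $\tilde w_z=w_z$. Then $(m_z,n_z)=0$, and so $\tilde u=u$. Every map $\varphi$ is therefore the identity, which forces $\tilde\bu(t)=\bu(t)$. Continuity extends this to $[0,\tau]$. \qed

\subsection{Proof of Proposition \ref{prop:limits}}

(i) We construct two populations, labeled $+$ and $-$, with $p_{co}=p_{at}=0.3$ and $p_{df}=p_{nt}=0.2$. In both arms, the compliers have independent log-logistic censoring with survival function $1/(1+2t)$. Their durations have survival function $e^{-t}$ without treatment and $S^\pm(t)=\exp(-e^{\pm\alpha}t)$ with treatment, where $\alpha>0$.

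The defiers have log-logistic censoring with survival function $1/(1+t)$ and the Clayton(180) copula with $\xi=1$. In terms of the odds $O_z=F_{df,z}/(1-F_{df,z})$, their joint survival function is $1/\{1+O_z(t)+c\}$. If $K_z(t)$ is its value at $c=t$, their sub-density of censoring is $K_z(t)^2$. Take $O_0(t)=t$ in both populations, and define $O_1^\pm$ on $[0,\tau]$ by
\[
K_1^\pm(t)=\frac{1\pm e(t)}{1+2t},\qquad e=\frac{p_{co}}{2p_{df}}\,(S^+-S^-).
\]
Then $O_1^\pm(0)=0$, and $O_1^\pm(t)\to t$ in $C^1[0,\tau]$ as $\alpha\to0$. So these are valid odds for small $\alpha$. The differences between the two populations in $a_1$ and in $B_1'$ are
\[
\frac{p_{co}(S^+-S^-)-2p_{df}\,e}{1+2t}=0\qquad\text{and}\qquad\frac{2p_{co}(S^+-S^-)-4p_{df}\,e}{(1+2t)^2}=0 .
\]
Give the always takers of each population the law of the treated compliers of the other, and use the same never takers in both. The cell $W=Z=1$ and the two cells with $Z=0$ then agree. The remaining cell agrees on $[0,\tau]$ because the contrasts do.

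(ii) Replacing $\alpha$ by $\tilde\alpha$ changes the density of $T_1$ among compliers by a function $e$, which tends to zero uniformly on $[0,\tau]$ as $\tilde\alpha\to\alpha$. On $[0,\tau]$, add $p_{co}e/p_{df}$ to the density of $T_1$ among defiers, and subtract $p_{co}e/p_{at}$ from that among always takers. For $\tilde\alpha$ near $\alpha$, the results are positive with integral less than one, so they extend to densities. The law of $T$ on $[0,\tau]$ is unchanged in every cell of $(W,Z)$. Keeping the same independent censoring leaves the distribution of the data unchanged. \qed

\section{Proof of Theorem \ref{thm:an}}

We first prove an infinitesimal version of Theorem \ref{thm:cchr}.

\begin{lemma}\label{lem:span}
Assume \ref{A5}, \ref{C1}, \ref{C2}, \ref{C4}, \ref{C5} and $\alpha\ne0$. Then $\ell$ and the vectors $U_t(\theta,\bu)$, for $t\in(0,\tau)$ and $\bu\in(0,1)^3$, span $\RR^r$.
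\end{lemma}

\begin{proof}
Let $\dot\theta$ be orthogonal to all these vectors, and fix $t$. We parametrize the hypersurface by the first coordinates of the curves. It becomes
\[
\Psi^\circ(x,y_0,y_1)=\big(x-y_0,\ \Phi_{co,0}(x)-\Phi_{df,0}(y_0),\ h(x)-y_1,\ \Phi_{co,1}(h(x))-\Phi_{df,1}(y_1)\big).
\]
A dot denotes the derivative in the direction $\dot\theta$ at fixed arguments. Write $x_0=x$ and $x_1=h(x)$. Since $\Phi'_{df,z}$ is strictly monotone, there is an open box on which $\Phi'_{co,z}(x_z)\ne\Phi'_{df,z}(y_z)$ for both $z$. There the three partial derivatives of $\Psi^\circ$ are linearly independent, so $N_t\ne0$ and $(\partial_\theta\Psi_t)\dot\theta$ is a tangent vector. The change of parametrization alters this vector by another tangent vector. Hence, at each point of the box,
\[
\dot\Psi^\circ=l\,\partial_x\Psi^\circ+l_0\,\partial_{y_0}\Psi^\circ+l_1\,\partial_{y_1}\Psi^\circ
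\]
for some numbers $l,l_0,l_1$. The first coordinate gives $l=l_0$, and the other three give
\begin{equation}\label{eq:lin}
\dot h(x)=l_0h'(x)-l_1,\qquad\dot\Phi_{co,z}(x_z)-\dot\Phi_{df,z}(y_z)=l_z\big\{\Phi'_{co,z}(x_z)-\Phi'_{df,z}(y_z)\big\}.
\end{equation}
By the second equation, $l_z$ is a function of $(x,y_z)$. By the first, it does not depend on $y_z$. Differentiating the second in $y_z$ then gives $\dot\Phi'_{df,z}(y_z)=l_z\Phi''_{df,z}(y_z)$. As $\Phi''_{df,z}$ vanishes on no interval, $l_z$ does not depend on $x$ either. Thus $l_0$ and $l_1$ depend only on $t$. Differentiating also in $x_z$ and using analyticity, we obtain on the whole domains
\begin{equation}\label{eq:lin2}
\dot h=l_0h'-l_1,\qquad\dot\Phi'_{g,z}=l_z\Phi''_{g,z},\qquad g\in\{co,df\}.
\end{equation}

Now let $t\to0$, with $x=p_{co}s$ and $s\in(0,1)$. By \ref{C5}, the values $v$ of the censoring distribution functions satisfy $\dot v\to0$. The analyticity of $h$ at $v_0=v_1=0$ gives
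\[
h'(x)\to Hs^{H-1},\qquad\dot h(x)\to(1-H)\,\dot p_{co}\,s^H+\dot\alpha\,Hp_{co}\,s^H\log s .
\]
Since $H\ne1$, the first equation of \eqref{eq:lin2} at two values of $s$ is a linear system for $(l_0,l_1)$ with a nonsingular limit. So $l_0$ and $l_1$ converge. The functions $s^H\log s$, $s^H$, $s^{H-1}$ and $1$ are linearly independent. Therefore $\dot\alpha=\dot p_{co}=0$ and $l_0,l_1\to0$. From $\ell^\top\dot\theta=0$ we get $\dot p_{df}=0$.

Finally, divide the second equation of \eqref{eq:lin2} by $\Phi'_{g,z}$ and use \eqref{eq:L} at $y=p_gs$. The ratio $\Phi''_{g,z}/\Phi'_{g,z}=\partial_sL_g/p_g$ stays bounded, so
\[
\dot\eta_g^\top\partial_\eta\log f_C(t\mid z;\eta_g)+\dot\xi_g\,\partial_\xi\log c_{\xi_g}(1-s,0)\to0\qquad\text{for every }s\in(0,1).
\]
Taking differences in $s$ and using \ref{C4} gives $\dot\xi_g=0$. Then \ref{C5} gives $\dot\eta_g=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:an}]
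\emph{Step 1: nonsingularity.} By Lemma \ref{lem:span}, there are points $(t_j,\bu_j)$, $j=1,\dots,r-1$, such that
\[
\det\big(\ell,\ U_{t_1}(\theta^*,\bu_1),\dots,U_{t_{r-1}}(\theta^*,\bu_{r-1})\big)\ne0 .
\]
By continuity we may take the $t_j$ distinct. For these times, the determinant is a nonzero analytic function of $(\bu_1,\dots,\bu_{r-1})$, so its zero set is null. Outside a negligible set, it is therefore nonzero at $\bu_j=\bu^*(t_j)$, and in particular $N^*_{t_j}\ne0$. Let $\varepsilon_0=\min_j\min\{t_j,|N^*_{t_j}|^2\}$. For $\varepsilon<\varepsilon_0$, the integrand of $\Gamma^*$ is continuous and its weight is positive at every $t_j$. So $\Gamma^*$ is positive definite. We also exclude the negligible set of Theorem \ref{thm:cchr}.

\emph{Step 2: consistency.} The map $(\theta,\bu(\cdot))\mapsto\int_0^\cdot\Psi_s(\theta,\bu(s))\,ds$ is continuous from $\Theta\times\mathcal U$ to $C[0,\tau]$. Indeed, along a convergent sequence the integrands converge pointwise. The survival terms are bounded, and the censoring terms are dominated by multiples of densities $f_C$, which converge in $L^1$ by Scheff\'e's lemma. Put $e(t)=d(t)-\check\Psi_t$ and $E(t)=\int_0^te(s)\,ds$. Comparing the criterion at its minimizer with its value at the truth, \eqref{eq:clt} gives
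\begin{equation}\label{eq:crit}
|\ell^\top(\check\theta-\theta^*)|+\sup_{t\le\tau}|E(t)|=O_p(n^{-1/2}).
\end{equation}
By compactness and Theorem \ref{thm:cchr}(ii), $(\check\theta,\check\bu(\cdot))$ converges in probability to the truth in $\Theta\times\mathcal U$.

Let $\|f\|=\sup_{[\varepsilon,\tau]}|f|+\int_\varepsilon^\tau|f'|$. On $[\varepsilon,\tau]$, the path $\bu^*(t)$ stays in a compact subset of $(0,1)^3$, and $\Psi$ and $M$ are smooth in $(t,\theta,\bu)$. By the chain rule, $\|e\|=o_p(1)$ and $\|\check M-M^*\|=o_p(1)$. Also $\check\Gamma\to\Gamma^*$ in probability. Integration by parts and \eqref{eq:crit} give
\begin{equation}\label{eq:L2}
\int_\varepsilon^\tau|e|^2=\big[e^\top E\big]_\varepsilon^\tau-\int_\varepsilon^\tau(e')^\top E=o_p(n^{-1/2}).
\end{equation}

\emph{Step 3: the remainder.} We work on an event of probability tending to one, and $\lesssim$ hides nonrandom constants. A Taylor expansion at $(\check\theta,\check\bu(t))$ gives, uniformly on $[\varepsilon,\tau]$,
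\begin{equation}\label{eq:taylor}
e(t)=\partial_\theta\check\Psi_t\,(\theta^*-\check\theta)+\partial_\bu\check\Psi_t\,\{\bu^*(t)-\check\bu(t)\}+R_t,\qquad|R_t|\lesssim|\check\theta-\theta^*|^2+|\check\bu(t)-\bu^*(t)|^2 .
\end{equation}
Consider a time with $\check M_t\ne0$, so that $|\check N_t|^2>\varepsilon$. The number $|\check N_t|$ is the product of the three singular values of $\partial_\bu\check\Psi_t$, which are bounded above. The smallest of them is therefore bounded away from zero. By \eqref{eq:taylor} and uniform consistency, $|\check\bu(t)-\bu^*(t)|\lesssim|e(t)|+|\check\theta-\theta^*|$ at such times. With \eqref{eq:L2}, this yields
\begin{equation}\label{eq:rem}
\int_\varepsilon^\tau|\check M_tR_t|\,dt\lesssim o_p(n^{-1/2})+|\check\theta-\theta^*|^2 .
\end{equation}
By construction, $M_t\,\partial_\bu\Psi_t=0$ and $M_t\,\partial_\theta\Psi_t=\chi(|N_t|^2)U_tU_t^\top$. Multiplying \eqref{eq:taylor} by $\check M_t$ and integrating gives
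\begin{equation}\label{eq:key}
\check\Gamma(\theta^*-\check\theta)=\ell\ell^\top(\theta^*-\check\theta)+\int_\varepsilon^\tau\check M_t\,e(t)\,dt-\int_\varepsilon^\tau\check M_tR_t\,dt .
\end{equation}
By \eqref{eq:crit}, \eqref{eq:L2}, \eqref{eq:rem} and consistency, this implies $|\check\theta-\theta^*|=o_p(n^{-1/4})$. Hence the left-hand side of \eqref{eq:rem} is $o_p(n^{-1/2})$.

\emph{Step 4: the limit.} Inserting \eqref{eq:key} in the definition of $\hat\theta$, we find
\[
\check\Gamma(\hat\theta-\theta^*)=\ell\,(\hat\delta-\delta)+\int_{(\varepsilon,\tau]}\check M_t\,d(\hat D-D)(t)+\int_\varepsilon^\tau\check M_tR_t\,dt .
\]
By integration by parts, replacing $\check M$ by $M^*$ in the first integral causes an error that is $\lesssim\|\check M-M^*\|\sup|\hat D-D|=o_p(n^{-1/2})$. For the same reason, $f\mapsto\int_{(\varepsilon,\tau]}M^*_t\,df(t)$ is a continuous linear map for the supremum norm. The result follows from \eqref{eq:clt} and Slutsky's lemma.
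\end{proof}

\end{document}
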